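\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\begin{document}

\title{On the amount of randomization that Gaussian likelihood scoring needs for causal discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian likelihood scoring with nonparametric regression under perfect interventions with known targets, at the population level. The data come from a linear model whose standardized errors are non-Gaussian with Fisher information $J\in(1,\infty]$. Fix an intervention distribution with finite variance and a fraction $q<1$. Once there are enough variables, every design that randomizes at most this fraction of them on average lets the score prefer a wrong causal order in some such model. Restricting the graph produces a threshold. If $J<\infty$ and the errors have a square-integrable Stein kernel, the critical fraction is exactly $1-1/J$ for polytrees and for graphs of depth one. Above it, independent randomization with sufficiently dispersed interventions identifies the graph, whatever its size, degrees and coefficients. For graphs of depth $L$, the critical fraction lies between $1-1/(1+L(J-1))$ and $(1-1/J)^{1/L}$.
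\end{abstract}

\section{Introduction}
We consider learning the causal structure of $X_1,\ldots,X_p$ from data that are partly experimental. Without interventions, the variables follow an additive noise model
\begin{equation}\label{eq:ANM}
X_j \leftarrow f_j\left(X_{\PA(j)}\right)+\Er_j, \qquad j=1,\ldots,p,
\end{equation}
where $\PA(j)$ denotes the parents of $j$ in a directed acyclic graph (DAG) $G^0$. The errors are independent and centered, with positive finite variances. Each observation comes with a known set $I$ of targets. For $j\in I$, the assignment \eqref{eq:ANM} is replaced by $X_j\leftarrow \xi_j$, where $\xi_j$ has finite variance. The set $I$, the errors and the $\xi_j$ are mutually independent. We call the law of $I$ the \emph{design} and $\EE|I|/p$ its \emph{intervention fraction}. Observational data have fraction $0$, and single-variable experiments have fraction at most $1/p$.

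To score a candidate DAG $G$, one fits a Gaussian regression for each node, using all observations in which that node is not a target. With a nonparametric regression method, the population residual variance is
\begin{equation*}
\left(\sigma_j^G\right)^2=\inf_g \EE\left[\left(X_j-g\left(X_{\PA^G(j)}\right)\right)^2\,\middle|\, j\notin I\right].
\end{equation*}
The expected negative log-likelihood of $G$, relative to that of $G^0$, and the resulting gap are
\begin{equation}\label{eq:score}
S(G)=\sum_{j=1}^p \PP(j\notin I)\left(\log\sigma_j^G-\log\sigma_j^{G^0}\right), \qquad \Delta=\min_{G\not\supseteq G^0}S(G).
\end{equation}
Every supergraph of $G^0$ has $S(G)=0$, and every DAG that shares a topological order with $G^0$ has $S(G)\geq 0$. Hence $G^0$ is the sparsest minimizer of $S$ if
\begin{itemize}
\item[\textbf{(A1)}] $\Delta>0$.
\end{itemize}
If instead $\Delta<0$, every minimizer contradicts the causal order, and a vanishing sparsity penalty does not change this.

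For observational data, (A1) is the condition behind the Gaussian score of \citet{cam}. \citet{pitfalls} showed that it fails in linear models: with nonparametric regression, every order scores at least as well as the truth, and strictly better once a conditional mean is nonlinear. \citet{sun} analyze related failures in location-scale models. The known remedies replace the Gaussian score by independence tests or by estimated error densities \citep{kpotufe,nowzohour}.

It is natural to expect that experiments remove the problem. About $\log_2 p$ of them determine the graph \citep{eberhardt}, and a correctly specified likelihood identifies it up to interventional Markov equivalence \citep{hauser,brouillard}. Gaussian likelihoods with neural network regressions are used on interventional data in this spirit \citep{brouillard,lopez}. These guarantees, like the comparison of observational and interventional samples by \citet{lungu}, assume that the fitted family contains the true distributions. We are not aware of a corresponding theory for misspecified errors.

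We show that the expectation is wrong and quantify how much randomization is needed. Already for linear models, no intervention fraction below one guarantees (A1) for all DAGs when the intervention distribution is fixed (Theorem~\ref{theo:neg}). For regular errors and graphs of bounded depth, a fraction below one does suffice, and it does not depend on the number of variables (Theorem~\ref{theo:pos}). The two results determine the critical fraction exactly for polytrees and for depth one. For larger depth they leave a gap, but they determine its distance from one up to a factor that depends only on the error law.

\section{Data-generating linear model}
Let the mechanisms be linear,
\begin{equation}\label{eq:lin}
X_j\leftarrow\sum_{i\in\PA(j)}\beta_{ji}X_i+\Er_j, \qquad \beta_{ji}\neq 0 \text{ for } i\in\PA(j).
\end{equation}
Rescaling a variable leaves $S$ unchanged. We therefore take $\Var(\Er_j)=1$, so that $\xi_j$ is measured in units of the error standard deviation.

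The Fisher information of a law with absolutely continuous density $\varphi$ is $\int(\varphi')^2/\varphi$. It is infinite for all other laws. At unit variance it is at least $1$, with equality only for the Gaussian law. The \emph{depth} of a DAG is the number of edges on its longest directed path. A \emph{polytree} is a DAG whose skeleton has no cycle.

The first result covers every non-Gaussian error law and every design.

\begin{theo}\label{theo:neg}
Let $\mu$ be a non-Gaussian law with mean $0$, variance $1$ and Fisher information $J\in(1,\infty]$. Let $\nu$ be any law with finite variance. Fix $L\geq 1$ and
\begin{equation*}
0\leq q<1-\frac{1}{1+L(J-1)},
\end{equation*}
where the right-hand side is $1$ if $J=\infty$. There are $c>0$ and $p_0$, depending only on $\mu,\nu,L,q$, with the following property. For every $p\geq p_0$ and every design with $\EE|I|\leq qp$, there is a model \eqref{eq:lin} of depth at most $L$, with all $\Er_j\sim\mu$ and all $\xi_j\sim\nu$, such that
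\begin{equation*}
\Delta\leq -cp.
\end{equation*}
For $L=1$, its graph can also be taken to be a polytree.
\end{theo}

The bound on $q$ tends to one as $L$ grows. Thus, randomizing $99\%$ of the variables in every observation is not enough, however large the variance of the fixed law $\nu$ is. Single-variable experiments fail for large $p$ already on polytrees. The failure is not due to a lack of information in the data. Suppose that each variable is targeted independently with any probability in $(0,1)$ and that $\nu$ is nondegenerate. Gaussian scoring with \emph{linear} regression then identifies $G^0$, since it uses only first and second moments and so behaves as it does for Gaussian data.

Two effects produce the counterexamples. First, let a quantity $W$ have many weak children, and place them before $W$ in the order. They reveal $H$ nats about $W$, but the Gaussian score charges them only about $H/J$. If $W$ is a single source node, it earns a reward of about $H$ whenever it is not a target. Reward and charge balance at $1-q=1/J$. Second, $W$ can be the sum over a complete DAG on $L$ nodes. Each node that is left alone amplifies the running sum, while the contribution of a targeted node is drowned by what has already accumulated. All $L$ nodes then earn the reward, and only an intervention on the first one works against the wrong order.

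For the converse, we need regular errors and a design that spreads its targets evenly. A \emph{Stein kernel} of $\Er_j$ is a function $\kappa_j$ with $\EE[\Er_j g(\Er_j)]=\EE[\kappa_j(\Er_j)g'(\Er_j)]$ for all $C^1$ functions $g$ such that $g$ and $g'$ are bounded.
\begin{itemize}
\item[\textbf{(A2)}] Each $\Er_j$ has Fisher information at most $J<\infty$ and a Stein kernel with $\EE[\kappa_j(\Er_j)^2]\leq K<\infty$.
\item[\textbf{(A3)}] The variables are targeted independently, with probabilities in $[q,1)$ for some $q>0$. Each $\xi_j$ has Fisher information at most $\tau^{-2}$.
\end{itemize}
A square-integrable Stein kernel exists under a Poincar\'e inequality \citep{courtade}, hence for all log-concave laws. It also exists for Student's $t$ with more than four degrees of freedom, whose kernel is quadratic. The condition on $\xi_j$ holds for Gaussian interventions with any mean and standard deviation at least $\tau$. The laws may differ between nodes.

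\begin{theo}\label{theo:pos}
Consider a model \eqref{eq:lin} that satisfies (A2) and (A3), with any number of variables and any coefficients. Let $L\geq1$.
\begin{itemize}
\item[(a)] If $q^L>1-1/J$, there is $\tau_0=\tau_0(J,K,q,L)$ such that $\Delta>0$ whenever $\tau\geq\tau_0$ and $G^0$ has depth at most $L$.
\item[(b)] If $q>1-1/J$, then $\Delta>0$ whenever $\tau\geq\tau_0(J,K,q,1)$ and $G^0$ is a polytree, of any depth.
\item[(c)] For every $\tau>0$, there is $c=c(J,K,\tau)>0$ such that $\Delta>0$ whenever $1-q\leq c/L$ and $G^0$ has depth at most $L$.
\end{itemize}
\end{theo}

Only the true graph is restricted. The minimum defining $\Delta$ still runs over all competing DAGs.

To combine the theorems, fix an error law $\mu$ and a class of DAGs. Call $q$ \emph{sufficient} if there is one law $\nu$ with finite variance and, for every $p$, a design with $\EE|I|\leq qp$, such that (A1) holds for all models \eqref{eq:lin} with errors from $\mu$, interventions from $\nu$, and graph in the class. The \emph{critical fraction} $q^*$ is the infimum of the sufficient $q$, and is $1$ if there is none.

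\begin{coro}\label{coro}
Let $\mu$ be non-Gaussian with Fisher information $J$. For the class of all DAGs, $q^*=1$. If $J=\infty$, then $q^*=1$ already for polytrees of depth one. If $J<\infty$ and $\mu$ has a square-integrable Stein kernel, then
\begin{align*}
q^*&=1-\frac1J &&\text{for polytrees, and for DAGs of depth at most one},\\
1-\frac{1}{1+L(J-1)}\leq q^*&\leq\left(1-\frac1J\right)^{1/L} &&\text{for DAGs of depth at most } L.
\end{align*}
\end{coro}

The lower bounds are Theorem~\ref{theo:neg}, and the upper bounds are Theorem~\ref{theo:pos} with Gaussian $\nu$. The last line implies $1/(LJ)\leq 1-q^*\leq 1/(1+L(J-1))$. So the share of variables that may be left alone is of order $1/L$, and the two bounds on it differ by a factor of at most $J/(J-1)$.

\subsection{Illustrative examples}
Table~\ref{tab} lists the critical fractions for some common error laws. With Laplace errors, half of the variables must be randomized on average to protect all polytrees. For uniform and exponential errors, no fraction below one does so.

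\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Error law & $J$ & $q^*$ for polytrees & $q^*$ for depth $5$\\
\hline
Logistic & $\pi^2/9$ & $0.088$ & between $0.32$ and $0.62$\\
Student $t_5$ & $5/4$ & $0.2$ & between $0.55$ and $0.73$\\
Laplace & $2$ & $0.5$ & between $0.83$ and $0.88$\\
Uniform, exponential & $\infty$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Critical intervention fractions from Corollary~\ref{coro}.}
\label{tab}
\end{table}

The models behind Theorem~\ref{theo:neg} are large, but the effect is visible with two variables. We add experiments to the uniform example of \citet{pitfalls}.

\begin{prop}\label{prop:unif}
Let $X_2\leftarrow\beta X_1+\Er_2$ with $0<\beta<1$ and $X_1,\Er_2\sim\mathrm{Unif}[-1,1]$. Let $I=\emptyset$ with probability $w>0$, and $I=\{1\}$ and $I=\{2\}$ with probability $(1-w)/2$ each. Draw each target from its observational marginal law. Then, with $r=2w/(1+w)$,
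\begin{equation*}
S(\{2\to1\})=\frac{1+w}{4}\log\left[\left(1+\beta^2\right)\left(1-\frac{r^2\beta}{2}\right)\right].
\end{equation*}
\end{prop}

For every $w>0$, this is negative when $\beta$ is small. With three equally large samples, the edge is reversed exactly for $\beta<4-\sqrt{15}\approx0.127$, although both variables have been randomized.

\section{Nonlinear mechanisms}
An intervention on a linear mechanism is informative wherever it places the cause. A nonlinear mechanism can be flat on the range of the intervention, and then no threshold exists.

\begin{prop}\label{prop:nonlin}
Let $\mu$ and $\nu$ be as in Theorem~\ref{theo:neg}. If the design leaves two given variables untargeted together with positive probability, there is a model \eqref{eq:ANM} with a single edge, bounded $f_j$, errors from $\mu$ and interventions from $\nu$, such that $\Delta<0$. If $|I|\geq p-1$ almost surely, then $\Delta\geq0$ for every model \eqref{eq:ANM} with bounded $f_j$.
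\end{prop}

The counterexample uses intercepts to move the natural range of the variables away from the bulk of $\nu$. It does not cover interventions that are adapted to the model.

\section{Heteroskedastic fitting}
One may also fit a conditional variance function for each node. This replaces $\log\sigma_j^G$ by half the expected logarithm of the conditional variance, given $j\notin I$. By Jensen's inequality, the replacement cannot increase $S(G)$, and it leaves the score of $G^0$ unchanged; see also \citet[Section 4]{pitfalls}. Therefore, the counterexamples of Theorem~\ref{theo:neg} and Propositions~\ref{prop:unif} and~\ref{prop:nonlin} remain counterexamples. Our proof of Theorem~\ref{theo:pos} does not extend to this score.

\section{Discussion}
\subsection{Related ideas}
The first effect behind Theorem~\ref{theo:neg} has a classical counterpart in information theory. A weak signal in additive noise carries information proportional to the Fisher information of the noise \citep{prelov}, whereas a Gaussian code with least squares decoding attains only the Gaussian rate \citep{lapidoth}. The prediction bounds behind Theorem~\ref{theo:pos} are a van Trees inequality \citep{gill} and a weighted variant of the kind studied by \citet{bobrovsky}. What we add is the amplifying construction, the reduction that covers all designs, and a layer-by-layer comparison between targeted and untargeted nodes that does not depend on the dimension.

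\subsection{Conclusion}
For a correctly specified likelihood, what matters in the population is which experiments are performed. For the misspecified Gaussian score, their share of the data matters as well. In linear models with regular errors, the required share is governed by the Fisher information of the errors and the depth of the graph. Designs that perturb one variable at a time fall below it as $p$ grows, for every non-Gaussian error law. For such data, the error distribution should be modelled or the regression class restricted.

Our statements are worst-case and concern population scores. The counterexamples use some large coefficients, and we have not optimized $p_0$ or $\tau_0$. For depth $L\geq2$, the exact critical fraction remains open.

\newpage
\appendix
\allowdisplaybreaks
\section{Proofs}
\subsection{Proof of Theorem \ref{theo:neg}}
We use two published results.
\begin{itemize}
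\item[(F1)] The Fisher information of $\Er\sim\mu$, finite or not, is the supremum of $(\EE\psi'(\Er))^2/\EE\psi(\Er)^2$ over compactly supported $C^1$ functions $\psi$ with positive denominator \citep[Definition 4.1 and Theorem 4.2]{huber}.
\item[(F2)] Let $\EE W^2<\infty$, and let $Z\sim\mathcal N(0,1)$ be independent of $W$. Write $\mathrm{mmse}(\gamma)=\EE\,\Var(W\mid\sqrt\gamma\,W+Z)$. The mutual information between $W$ and $\sqrt\gamma\,W+Z$ is $\frac12\int_0^\gamma\mathrm{mmse}(s)\,ds$ \citep{guo}.
\end{itemize}
We first treat designs that are mixtures of independent ones.

\begin{lemm}\label{lem:mix}
Let $\theta$ be a random variable in $[0,1]$ with mean $\bar\theta>1/(1+L(J-1))$. Suppose that, given $\theta$, each variable is left untargeted independently with probability $\theta$. Then there are a model \eqref{eq:lin} of depth at most $L$, with errors from $\mu$ and interventions from $\nu$, and a DAG $G$ with $S(G)<-1$. For $L=1$, the graph of the model is a polytree.
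\end{lemm}

\begin{proof}
\emph{Step 1: the core model.} There is a $C^1$ function $\psi$, constant outside a compact set, such that
\begin{equation}\label{eq:psi}
\EE\psi(\Er)=0,\qquad \EE\psi'(\Er)=\EE\psi(\Er)^2=\lambda>1,\qquad \bar\theta>\frac1{1+L(\lambda-1)}.
\end{equation}
To find it, take a function from (F1) whose ratio is large enough. Perturb it slightly if it is $\mu$-almost surely constant. Then center it, which can only increase the ratio, and rescale it.

For $k>0$ and $n\in\mathbb N$, consider
\begin{equation*}
X_j\leftarrow k\sum_{i<j}X_i+\Er_j\quad(j\leq L),\qquad Y_l\leftarrow n^{-1/2}W+\Er_l'\quad(l\leq n),\qquad\text{where } W=k\sum_{j\leq L}X_j.
\end{equation*}
This model has depth $L$. We score it in the order $Y_1,\ldots,Y_n,X_L,\ldots,X_1$. Let $O_j$ and $O_l'$ indicate that $X_j$ and $Y_l$ are not targeted, and put
\begin{equation*}
R_l=n^{-1/2}\sum_{i<l}O_i'\,\psi(Y_i).
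\end{equation*}
In Steps 2 and 3, we let the predictors use $\theta$ and the $R_l$. Step 4 removes this privilege.

Since $\psi'$ is uniformly continuous,
\begin{equation*}
R_l=n^{-1/2}\sum_{i<l}O_i'\psi(\Er_i')+\frac Wn\sum_{i<l}O_i'\psi'(\Er_i')+o(1)\quad\text{almost surely as } n\to\infty.
\end{equation*}
Condition on $(\theta,O_1,\ldots,O_L,W)$, and apply the central limit theorem and the law of large numbers. If $l/n\to t\in(0,1]$, then, jointly with these variables,
\begin{equation}\label{eq:clt}
R_l\ \Rightarrow\ t\theta\lambda\,W+\sqrt{t\theta\lambda}\,Z,
\end{equation}
where $Z\sim\mathcal N(0,1)$ is independent of them. The law of $W$ does not depend on $n$. Hence mean squared errors of bounded continuous predictors $g(\theta,R_l)$ of $W$ converge along with \eqref{eq:clt}. Such predictors are dense in $L^2$.

\emph{Step 2: the cost of the $Y_l$.} Predict $Y_l$ by $n^{-1/2}g_l(\theta,R_l)$ with $g_l$ bounded and continuous. Given $\theta$, the indicator $O_l'$ is independent of $(W,R_l)$. By $\log(1+x)\leq x$, the contribution of $Y_l$ to the score is at most
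\begin{equation*}
\frac1{2n}\EE\left[\theta\left(W-g_l(\theta,R_l)\right)^2\right].
\end{equation*}
Choose $g_l$ so that this expectation is within $1/n$ of its infimum, which is at most $\EE W^2$. Let $\mathrm{mmse}_\theta$ and $\mathcal I_\theta$ be the quantities in (F2), computed for the conditional law of $W$ given $\theta$. By \eqref{eq:clt}, the reverse Fatou lemma and (F2), the total contribution of the $Y_l$ has limit superior at most
\begin{equation*}
\frac12\,\EE\int_0^1\theta\,\mathrm{mmse}_\theta(t\theta\lambda)\,dt=\frac1\lambda\EE\,\mathcal I_\theta(\theta\lambda)\leq\frac1\lambda\EE\,\mathcal I_\theta(\lambda).
\end{equation*}

To bound the information, let $\eta_j=\Er_j$ if $O_j=1$ and $\eta_j=\xi_j$ otherwise. By induction over the partial sums of $W$,
\begin{equation*}
W=k\sum_{j\leq L}\eta_j\prod_{j<i\leq L}(1+kO_i).
\end{equation*}
With $N=O_2+\cdots+O_L$ and $v=\max(1,\EE\xi_1^2)$, this gives $\EE[W^2\mid N,\theta]\leq L^2v(1+k)^{2+2N}$. The variable $N$ takes at most $L$ values, and a Gaussian input maximizes the mutual information at a given second moment. Therefore,
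\begin{align*}
\EE\,\mathcal I_\theta(\lambda)&\leq\log L+\tfrac12\EE\log\left(1+\lambda\,\EE[W^2\mid N,\theta]\right)\\
&\leq\log L+\tfrac12\log(1+\lambda L^2v)+\left(1+(L-1)\bar\theta\right)\log(1+k).
\end{align*}

\emph{Step 3: the reward of the $X_j$.} On $\{O_j=1\}$, we have
\begin{equation*}
(1+k)X_j=W-k\sum_{i>j}X_i+\Er_j .
\end{equation*}
Predict $X_j$ by $\bigl(\tilde g_j(\theta,R_{n+1})-k\sum_{i>j}X_i\bigr)/(1+k)$. The error on $\{O_j=1\}$ is $(\Er_j+W-\tilde g_j)/(1+k)$.

On this event, $\theta>0$ almost surely. Dividing the limit in \eqref{eq:clt} for $t=1$ by $\theta\lambda$ estimates $W$ with error $Z/\sqrt{\theta\lambda}$, and $\EE[O_jZ^2/(\theta\lambda)]\leq1/\lambda<1$. Hence there is a bounded continuous $\tilde g_j$ with $\EE[O_j(W-\tilde g_j(\theta,R_{n+1}))^2]\leq1$ for all large $n$. By Minkowski's inequality, $X_j$ then contributes at most
\begin{equation*}
\bar\theta\log\left(1+\bar\theta^{-1/2}\right)-\bar\theta\log(1+k).
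\end{equation*}

For $n$ large, depending on $k$, the sum of all contributions is thus at most
\begin{equation*}
C_0+\left(\frac{1+(L-1)\bar\theta}{\lambda}-L\bar\theta\right)\log(1+k),
\end{equation*}
where $C_0$ does not depend on $k$. The bracket is negative by \eqref{eq:psi}. Fix $k$ and then $n$ so that the sum is below $-2$.

\emph{Step 4: making the predictors observable.} Add $n'$ auxiliary nodes without parents, and let $\hat\theta$ be the share of them that is not targeted. As $n'\to\infty$, $\hat\theta\to\theta$ almost surely. The finitely many functions $g_l,\tilde g_j$ are bounded and continuous. We can therefore fix $n'$ so that replacing $\theta$ by $\hat\theta$ keeps the sum below $-2$.

It remains to recover the target indicators of the $Y_l$ and of the auxiliary nodes. All of these nodes are sinks. Give each of them $r$ private new parents, which are source nodes, all with coefficient $M$. Consider one such sink. Let $O$ be its indicator, $U$ the sum of its new parents, and $Y$ its value before the modification. Its new value is $Y^*=Y+MU$ if $O=1$, and $Y^*=\xi$ if $O=0$. Put
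\begin{equation*}
\hat O=\one\left\{|Y^*-MU|<M|U|/2\right\}.
\end{equation*}
If $U\neq0$, then $\hat O=O$ for all large $M$. If $U=0$, then $\hat O=0$. So
\begin{equation*}
\limsup_{M\to\infty}\PP(\hat O\neq O)\leq\EE\left[\theta\,\PP(U=0\mid\theta)\right].
\end{equation*}
Given $\theta>0$, $U$ is a sum of $r$ independent copies of a nondegenerate variable with finite variance. By the central limit theorem and dominated convergence, the right-hand side tends to $0$ as $r\to\infty$. When $\hat O=O=1$, we recover $Y=Y^*-MU$ exactly.

Now order the new sources first, then the auxiliary nodes, then $Y_1,\ldots,Y_n,X_L,\ldots,X_1$. Let $G$ be the complete DAG for this order. Compute $\hat\theta$ and the $R_l$ from the recovered quantities, and add $MU$ to the predictor of each sink. Every predictor is then a function of the parents in $G$. The new sources and the auxiliary nodes contribute $0$. For $r$ and then $M$ large, all arguments of the bounded functions $g_l,\tilde g_j$ are recovered with probability as close to one as we wish. Hence $S(G)<-1$.

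The added nodes do not increase the depth. For $L=1$, they create no cycle in the skeleton.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:neg}]
We first note how the score depends on the design. Fix a model and a DAG $G$, and let $w=(w_I)$ be the probabilities of the target sets. Then $S(G)=\frac12\sum_jP_j\log(E_j/P_j)$, where
\begin{equation*}
P_j=\sum_{I\not\ni j}w_I,\qquad E_j=\inf_{g\text{ bounded}}\ \sum_{I\not\ni j}w_I\,\EE\left[\left(X_j-g(X_{\PA^G(j)})\right)^2\,\middle|\,I\right].
\end{equation*}
Terms with $P_j=0$ are zero. As an infimum of linear functions, $E_j$ is concave and upper semicontinuous in $w$. The map $(P,E)\mapsto P\log(E/P)$ is concave and increasing in $E$. Thus $S(G)$ is concave in $w$, and it is upper semicontinuous wherever all $P_j>0$.

Suppose that the theorem is false. Then there is a sequence of designs with $p\to\infty$ and $\EE|I|\leq qp$ under which every admissible model has $\Delta>-c_pp$, where $c_p\to0$. Along a subsequence, $1-|I|/p$ converges in law to some $\theta$ with $\EE\theta\geq1-q>1/(1+L(J-1))$. Take the model and the DAG from Lemma~\ref{lem:mix} for this $\theta$. Let $m$ be their number of nodes.

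Place $\lfloor p/m\rfloor$ disjoint copies of the model and of the DAG on the $p$ variables by a uniformly random permutation, and leave the remaining variables isolated. The total score is the sum of the scores of the copies, each under the design that it inherits.

Averaged over the permutation, this inherited design is obtained by drawing $I$ and then sampling $m$ of the $p$ indicators without replacement. Sampling with replacement instead changes the law by at most $m^2/p$ in total variation, as in \citet{diaconis}. So the averaged design converges to the mixture design of Lemma~\ref{lem:mix}. By upper semicontinuity, its score is below $-1$ for large $p$. By concavity, the average score of each copy is below $-1$ as well.

Hence some permutation gives total score at most $-\lfloor p/m\rfloor$. A DAG with negative score is not a supergraph of the true one, so $\Delta\leq-\lfloor p/m\rfloor$. This is a contradiction.
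\end{proof}

\subsection{Proof of Theorem \ref{theo:pos}}
Fix a target set $I$ for the moment. Let $\eta_i=\Er_i$ for $i\notin I$ and $\eta_i=\xi_i$ for $i\in I$. Then $\eta=DX$, where
\begin{equation*}
(Dh)_i=h_i-\one\{i\notin I\}\sum_{k\in\PA(i)}\beta_{ik}h_k .
\end{equation*}
Put $\omega_i=J$ for $i\notin I$ and $\omega_i=\tau^{-2}$ for $i\in I$. Thus $\omega_i$ bounds the Fisher information of $\eta_i$. Define
\begin{equation*}
Q(h)=\sum_i\omega_i(Dh)_i^2,\qquad \|h\|_j^2=\sum_{i\neq j}\omega_i(Dh)_i^2 .
\end{equation*}
The seminorm $\|\cdot\|_j$ does not depend on whether $j\in I$.

For $j\notin A$, let $V(j\mid A)=\EE\,\Var(X_j\mid X_A)$ under the target set $I$. Let $\tilde V(j\mid A)$ be the same quantity in the Gaussian model in which $\eta_i$ has variance $1/\omega_i$. That model has precision form $Q$, so
\begin{equation}\label{eq:var}
\tilde V(j\mid A)=\max\left\{h_j^2/Q(h):\ h\neq0,\ h_A=0\right\}.
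\end{equation}

\begin{lemm}\label{lem:node}
Let $j\notin I$, and let $A^+\supseteq A\cup\PA(j)$ with $j\notin A^+$. Put
\begin{equation*}
u=\min\left\{\|h\|_j^2:\ h_j=1,\ h_{A^+}=0\right\},\qquad b=\tfrac12\log\left(1+\frac uJ\right),\qquad a=b+\tfrac12\log\left(J\,\tilde V(j\mid A)\right).
\end{equation*}
Then $a\geq0$. For every $\lambda>J$, there is $C=C(J,K,\lambda)$ such that
\begin{equation*}
\tfrac12\log V(j\mid A)\geq\frac a\lambda-b-C\min(1,u).
\end{equation*}
\end{lemm}

\begin{proof}
Let $h^*$ attain $u$. It vanishes on $\PA(j)$, so $(Dh^*)_j=1$ and $Q(h^*)=J+u$. By \eqref{eq:var}, $\tilde V(j\mid A)\geq1/(J+u)$, which means $a\geq0$.

Let $\rho_i=-(\varphi_i'/\varphi_i)(\eta_i)$, where $\varphi_i$ is the density of $\eta_i$. Then $\EE\rho_i=0$, $\EE[\rho_i\eta_i]=1$ and $\EE\rho_i^2\leq\omega_i$. Moreover, $\EE[\rho_ig(\eta_i)]=\EE g'(\eta_i)$ for $C^1$ functions with $g$ and $g'$ bounded. On functions of $X$, the operator $\sum_i(Dh)_i\,\partial/\partial\eta_i$ is the derivative in direction $h$. We use the following consequence of the Cauchy--Schwarz inequality:
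\begin{equation}\label{eq:dual}
\EE[T\mid X_A]=0\quad\Longrightarrow\quad V(j\mid A)\,\EE T^2\geq\left(\EE[TX_j]\right)^2 .
\end{equation}
The premise holds if $\EE T^2<\infty$ and $\EE[Tg(X_A)]=0$ for all compactly supported $C^1$ functions $g$.

\emph{The case $u\geq1$.} For $h$ with $h_A=0$, take $T=\sum_i(Dh)_i\rho_i$. Integration by parts gives $\EE[Tg(X_A)]=0$. Also, $\EE[TX_j]=h_j$ and $\EE T^2\leq Q(h)$. By \eqref{eq:var} and \eqref{eq:dual}, $V(j\mid A)\geq\tilde V(j\mid A)$. Hence
\begin{equation*}
\tfrac12\log V(j\mid A)\geq a-b-\tfrac12\log J\geq \frac a\lambda-b-\tfrac12\log J .
\end{equation*}

\emph{The case $u<1$.} On the subspace $\mathcal H=\{h:h_A=0,\ (Dh)_j=0\}$, $\|\cdot\|_j$ is a norm. Let $x$ be the maximum of $h_j^2/\|h\|_j^2$ over $\mathcal H\setminus\{0\}$, with $x=0$ if $\mathcal H=\{0\}$. Choose $z\in\mathcal H$ with $z_j=\|z\|_j^2=x$. Write $\kappa=\kappa_j(\Er_j)$, and note that $\EE\kappa=1$. Take
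\begin{equation*}
T=\Er_j+\sum_{i\neq j}\left[(Dz)_i+\kappa\,(Dh^*)_i\right]\rho_i .
\end{equation*}
Apply the Stein identity in $\Er_j$, and integrate by parts in the other coordinates. Since $(Dz)_j=0$ and $(Dh^*)_j=1$, we obtain
\begin{equation*}
\EE[Tg(X_A)]=\EE\left[(z+\kappa h^*)_A^\top\nabla g(X_A)\right]=0 .
\end{equation*}
By independence, $\EE[TX_j]=z_j+h_j^*=1+x$ and $\EE T^2\leq1+x+2\sqrt{xu}+Ku$.

Let $\alpha=(\lambda-J)/(\lambda+1)\in(0,1)$. We have $2\sqrt{xu}\leq\alpha x+u/\alpha$ and $x/(1+x)\leq\log(1+x)$. So \eqref{eq:dual} gives
\begin{equation}\label{eq:lower}
\log V(j\mid A)\geq\log(1+x)-\frac{2\sqrt{xu}+Ku}{1+x}\geq(1-\alpha)\log(1+x)-\left(K+\frac1\alpha\right)u .
\end{equation}

Next, we bound $\tilde V(j\mid A)$ from above. Let $h_A=0$ and $d=(Dh)_j$. Then $h-dh^*\in\mathcal H$, so $|h_j-d|\leq\sqrt x\,(\|h\|_j+|d|\sqrt u)$. Thus $|h_j|\leq\sqrt x\,\|h\|_j+(1+\sqrt{xu})|d|$. Since $Q(h)=\|h\|_j^2+Jd^2$, the Cauchy--Schwarz inequality and \eqref{eq:var} yield
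\begin{equation*}
J\,\tilde V(j\mid A)\leq Jx+\left(1+\sqrt{xu}\right)^2\leq\left(1+(J+\alpha)x\right)\left(1+\frac u\alpha\right)\leq(1+x)^{J+\alpha}e^{u/\alpha}.
\end{equation*}
Combine this with \eqref{eq:lower}, and use $(J+\alpha)/(1-\alpha)=\lambda$. This gives
\begin{equation*}
\tfrac12\log V(j\mid A)\geq\frac{a-b}\lambda-\left(\frac K2+\frac1\alpha\right)u .
\end{equation*}
As $b\geq0$ and $\lambda>1$, both cases are covered by $C=\max\{\frac12\log J,\ K/2+1/\alpha\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:pos}]
Let $G\not\supseteq G^0$. Choose a topological order of $G$, and let $A_j$ be the set of predecessors of $j$ in it. Write $I_j$ for the target set that contains all nodes except $j$. It has positive probability by (A3).

\emph{Step 1: reduction.} Suppose first that the order is also a topological order of $G^0$. Then every term of $S(G)$ is nonnegative. Some edge $i\to j$ of $G^0$ is missing from $G$. Under $I_j$, the residual variance of $X_j$ is at least $1+\beta_{ji}^2\Var(\xi_i)>1$. Hence $S(G)>0$.

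From now on, some edge $i_0\to j_0$ of $G^0$ has $j_0$ before $i_0$. Fitting a separate regression on all of $A_j$ for each target set can only lower the residual variances. By Jensen's inequality,
\begin{equation*}
S(G)\geq\EE\sum_{j\notin I}\tfrac12\log V(j\mid A_j),
\end{equation*}
where the expectation is over $I$.

Let $A_j^+\supseteq A_j\cup\PA(j)$ be sets that do not contain $j$ and do not depend on $I$. They are specified below. For every $j$, define $u_j$ as in Lemma~\ref{lem:node}. It depends on $I$ only through $I\setminus\{j\}$. For $j\notin I$, define $a_j$ and $b_j$ as in the lemma, and put
\begin{equation*}
\bar a=\EE\sum_{j\notin I}a_j,\qquad\bar b=\EE\sum_{j\notin I}b_j,\qquad\bar u=\EE\sum_{j\notin I}\min(1,u_j).
\end{equation*}
For every $\lambda>J$, the lemma gives
\begin{equation}\label{eq:main}
S(G)\geq\frac{\bar a}\lambda-\bar b-C\bar u .
\end{equation}
Under $I_{j_0}$, we have $J\tilde V(j_0\mid A_{j_0})\geq1+J\tau^2\beta_{j_0i_0}^2>1$. Hence $\bar a>0$.

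We record two more facts. Let $s_j=\frac12\log(\omega_j\tilde V(j\mid A_j))$. Then $s_j=a_j-b_j$ for $j\notin I$, and $s_j\leq0$ for $j\in I$. Further, let $\tau\geq1$ and $\gamma=\frac12\log((1+\tau^2)/2)$. For $u\geq0$,
\begin{equation*}
\frac{1+\tau^2u}{1+u/J}\geq1+(\tau^2-1)\frac u{1+u}\geq1+\frac{\tau^2-1}2\min(1,u)\geq e^{2\gamma\min(1,u)} .
\end{equation*}
By (A3), $u_j$ is independent of the event $\{j\in I\}$, whose odds are at least $q/(1-q)$. Therefore,
\begin{equation}\label{eq:odds}
\EE\left[\one\{j\in I\}\tfrac12\log(1+\tau^2u_j)\right]\geq\frac q{1-q}\,\EE\left[\one\{j\notin I\}\left(b_j+\gamma\min(1,u_j)\right)\right].
\end{equation}

\emph{Step 2: proof of (a).} Assign each node to a layer $\ell\in\{0,\ldots,L\}$, given by the length of the longest directed path of $G^0$ that ends in it. Let $U_\ell$ be the union of the layers below $\ell$. For $j$ in layer $\ell$, take $A_j^+=A_j\cup U_\ell$. This set contains $\PA(j)$, so \eqref{eq:var} gives $\tilde V(j\mid A_j^+)=1/(\omega_j+u_j)$ whether or not $j\in I$. Nodes in layer $L$ have no children, so they have $u_j=0$.

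In the Gaussian model, the conditional covariance matrix of the nodes outside $U_\ell$, given $X_{U_\ell}$, has determinant $\prod_{j\notin U_\ell}\omega_j^{-1}$. This holds because $U_\ell$ contains the parents of its members and $D$ is unit triangular in a causal order. Factorizing the same determinant along the order of $G$ gives
\begin{equation*}
\sum_{j\notin U_\ell}\log\left(\omega_j\tilde V(j\mid A_j\cup U_\ell)\right)=0 .
\end{equation*}
For $j$ in layer $\ell$, the summand is $-\log(1+u_j/\omega_j)$. For $j$ in a higher layer, it is at most $2s_j$. Hence
\begin{equation}\label{eq:layer}
\sum_{j\text{ in layer }\ell}\tfrac12\log\left(1+\frac{u_j}{\omega_j}\right)\leq\sum_{\substack{j\text{ in a layer}>\ell\\ j\notin I}}(a_j-b_j).
\end{equation}

Let $\bar b_\ell$ and $\bar u_\ell$ be the parts of $\bar b$ and $\bar u$ that come from layer $\ell$. Put $F_\ell=\bar a-\sum_{i\geq\ell}\bar b_i$, so that $F_L=\bar a$ and $F_0=\bar a-\bar b$. Take expectations in \eqref{eq:layer}, and use \eqref{eq:odds} and $a_j\geq0$. For $\ell<L$, this yields
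\begin{equation*}
\bar b_\ell+\frac q{1-q}\left(\bar b_\ell+\gamma\bar u_\ell\right)\leq F_{\ell+1}.
\end{equation*}
Equivalently, $F_\ell=F_{\ell+1}-\bar b_\ell\geq q\,(F_{\ell+1}+\gamma\bar u_\ell)$. Iterating, we get
\begin{equation}\label{eq:budget}
\bar a-\bar b\geq q^L\left(\bar a+\gamma\bar u\right).
\end{equation}
Inserting this in \eqref{eq:main} gives
\begin{equation*}
S(G)\geq\left(q^L-1+\frac1\lambda\right)\bar a+\left(q^L\gamma-C\right)\bar u .
\end{equation*}
If $q^L>1-1/J$, choose $\lambda>J$ with $q^L>1-1/\lambda$. Then choose $\tau_0\geq1$ so that $q^L\gamma\geq C$ for $\tau\geq\tau_0$. Since $\bar a>0$, we conclude that $S(G)>0$.

\emph{Step 3: proof of (b).} Take $A_j^+=A_j\cup\PA(j)$. Removing $j$ from the skeleton of a polytree puts its parents and its children into different components. Setting a vector $h$ to zero on the components of the parents therefore does not increase $\|h\|_j$. So $u_j$ is also the minimum of $\|h\|_j^2$ subject only to $h_j=1$ and $h_{A_j}=0$.

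For $j\in I$, \eqref{eq:var} now gives $s_j=-\frac12\log(1+\tau^2u_j)$. Factorizing the determinant of the full covariance matrix along the order of $G$ gives $\sum_js_j=0$. By \eqref{eq:odds},
\begin{equation*}
\bar a-\bar b=\EE\sum_{j\in I}\tfrac12\log(1+\tau^2u_j)\geq\frac q{1-q}\left(\bar b+\gamma\bar u\right).
\end{equation*}
This is \eqref{eq:budget} with $L=1$, and we conclude as in Step 2.

\emph{Step 4: proof of (c).} Take $\lambda=J+1$ and the sets $A_j^+$ of Step 2. For every $\tau>0$, there is $c_1=c_1(J,K,\tau)>0$ such that
\begin{equation*}
\tfrac12\log(1+\tau^2u)\geq c_1\left(\tfrac12\log(1+u/J)+C\min(1,u)\right)\quad\text{for all }u\geq0 .
\end{equation*}
Indeed, the quotient of the two expressions is continuous and positive on $(0,\infty)$, with positive limits at both ends. Keep only the targeted nodes on the left of \eqref{eq:layer}, and use the independence of $u_j$ and $\{j\in I\}$. This gives $\frac{q}{1-q}c_1(\bar b_\ell+C\bar u_\ell)\leq\bar a$ for each $\ell<L$. By \eqref{eq:main},
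\begin{equation*}
S(G)\geq\left(\frac1\lambda-\frac{L(1-q)}{q\,c_1}\right)\bar a .
\end{equation*}
This is positive if $1-q\leq c/L$ with $c=\min\{1/2,\ c_1/(4\lambda)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:unif}}
Each variable is untargeted with probability $(1+w)/2$, and both true residual variances are $1/3$. The variable $X_2$ has the same marginal law in all three experiments, with variance $(1+\beta^2)/3$.

In the observational distribution, $\EE\,\Var(X_1\mid X_2)=(2-\beta)/6$ \citep[proof of Proposition 1]{pitfalls}. Hence $m(X_2)=\EE[X_1\mid X_2]$ has variance $\beta/6$. Given $1\notin I$, an observation is observational with probability $r$. Otherwise, $X_1$ and $X_2$ are independent. As the law of $X_2$ is the same in both cases, the pooled regression function is $r\,m$. Its residual variance is $1/3-r^2\beta/6$. Inserting these values in \eqref{eq:score} gives the claim. \qed

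\subsection{Proof of Proposition \ref{prop:nonlin}}
Let $w=\PP(1\notin I,\,2\notin I)>0$. By (F1), there is a compactly supported $C^1$ function $\psi$ with $\lambda=(\EE\psi'(\Er))^2/\EE\psi(\Er)^2>1$. Let $h(x)=x\one\{|x|\leq R\}$, with $R$ so large that $v=\EE h(\Er)^2=\EE[\Er h(\Er)]$ exceeds $1/\lambda$. Consider
\begin{equation*}
X_1\leftarrow M+\Er_1,\qquad X_2\leftarrow M+\beta h(X_1-M)+\Er_2,
\end{equation*}
with all other nodes isolated, and let $G=\{2\to1\}$. Predict $X_2$ by $M$, and predict $X_1$ by $M+\beta d\,\psi(X_2-M)$ with $d=v\,\EE\psi'(\Er)/\EE\psi(\Er)^2$.

As $M\to\infty$, $h(\xi_1-M)$ and $\psi(\xi_2-M)$ tend to $0$ in $L^2$. With $\log x\leq x-1$, we obtain
\begin{equation*}
\limsup_{M\to\infty}2S(G)\leq w\left(\beta^2v-2\beta d\,\EE\left[\Er_1\psi(\Er_2+\beta h(\Er_1))\right]+\beta^2d^2\,\EE\,\psi(\Er_2+\beta h(\Er_1))^2\right).
\end{equation*}
As $\beta\to0$, the right-hand side equals $w\beta^2(v-\lambda v^2)+o(\beta^2)$. It is negative for small $\beta>0$, which proves the first claim.

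If $|I|\geq p-1$ almost surely, then on $\{j\notin I\}$ all other variables are targeted and hence independent of $\Er_j$. So $\sigma_j^G\geq\sigma_j^{G^0}$ for every $G$ and every $j$ with $\PP(j\notin I)>0$. \qed

\end{document}
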